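# A Short Proof of the Asymptotic Optimality of Myopic Load Balancing in Datacenter Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the online routing of unsplittable flows in a finite network. Flows of finitely many types arrive as Poisson processes and last for exponential times, and a link with load $z$ costs $z^{1+\alpha}/(1+\alpha)$, where $\alpha>0$. Shafiee and Ghaderi proved that placing each flow on a path of least marginal cost is asymptotically optimal in steady state when all arrival rates are multiplied by $r\to\infty$. Their proof constructs fluid limits, establishes their stability, and interchanges two limits. We prove the same theorem by averaging one elementary drift inequality over the stationary distribution. The argument covers every topology, every $\alpha>0$, type-dependent mean durations, and both forms of the algorithm. It also shows that, for a fixed network and fixed flow types, the ratio to the optimal cost is $1+O(r^{-\min\{\alpha,1/2\}})$, even if the optimum may split and reroute flows.**

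***Index Terms*— Load balancing, myopic routing, Lyapunov drift, stationary distribution, convexity.**

## I. Introduction

A datacenter network offers many paths between two servers, and its congestion depends on which paths the flows take. Splitting or moving a flow can reorder its packets, so it is preferable to choose one path when the flow arrives and keep it. The simplest congestion-aware choice is the path on which the new flow raises the network cost the least.

Shafiee and Ghaderi [1, Theorem 1] showed that, for Poisson arrivals, exponential durations and convex power costs, this myopic rule is asymptotically optimal as the traffic grows. In this paper, we give a short, self-contained proof of their theorem. It works with the Markov chain at a fixed traffic level and takes no limit until the last line.

### A. Related Work

The only proof of the theorem that we know is the fluid-limit proof in [1], a paper whose preliminary version is [2]. Three lines of work bear on our argument.

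The first is the fluid-limit analysis of greedy assignment. Alanyali and Hajek [3] treated least load routing in this way. Stolyar [4] studied greedy packing with power costs, in an integral and a differential form, and Goldsztajn, Borst and van Leeuwaarden [5] studied assignment by largest marginal utility. We keep two ideas from [1] and [4]: the cost serves as its own Lyapunov function, and the flow counts are Poisson under every algorithm. The first-order part of our drift computation is the one in [1, Eq. (32)].

The second is the drift method, which bounds stationary expectations by using the fact that a test function has zero mean drift in steady state. See Glynn and Zeevi [6] and Eryilmaz and Srikant [7]. Our proof is an application of this method.

The third is the analysis of the Frank–Wolfe algorithm [8]. Our Lemma 1 is its standard duality-gap bound [9]. The closest work in method is that of Neely [10], who used this kind of bound to analyze gradient schedulers that had been studied through fluid limits. In that setting, the state is bounded, the gradient is Lipschitz, and all coordinates are averaged at one common rate. Here the state is unbounded, the gradient need not be Lipschitz, and each flow type departs at its own rate.

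No result of these papers is assumed below.

### B. Contributions

- **A direct proof.** We derive [1, Theorem 1] from the tangent inequality for convex functions, the mean value theorem, the balance equations, and Poisson moments. This removes the construction of fluid limits [1, Lemmas 1 and 5] and the KKT description of the optimal set [1, Lemma 2]. It also removes the invariance and attraction of that set [1, Lemmas 3 and 4, Proposition 1], and the interchange of limits and uniform integrability arguments [1, Section VII-B].
- **A convergence rate.** In the same model and with no extra step, the proof bounds the cost ratio by $1+Cr^{-\min\{\alpha,1/2\}}$ at every traffic scale $r\ge1$. The constant $C$ depends on the network, the flow types and $\alpha$.

### C. Notations

We write $Y(\infty)$ for a random variable with the steady-state law of a process $Y(t)$. The letter $C$ denotes a finite constant that may change from line to line. It never depends on $r$ or on the state. A sum $\sum_{j,i}$ runs over all flow types $j$ and all paths $i$ available to type $j$.

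## II. Model and Problem Statement

The model is that of [1].

### A. Datacenter Network Model

The network is a finite graph with switch set $V$ and link set $E$. Paths are simple, and $l\in i$ means that path $i$ uses link $l$.

### B. Traffic Model

There is a finite nonempty set $\mathcal J$ of flow types. Type $j$ has a size $s_j>0$ and a nonempty set $R_j$ of paths from its source switch to its destination switch. We take these two switches to be distinct, since otherwise the type loads no link and can be deleted.

In the system with scale $r\ge1$, type-$j$ flows arrive as a Poisson process of rate $r\lambda_j>0$ and last for exponential times of rate $\mu_j>0$. Arrival processes and durations are all independent. Put

$$\rho_j=\lambda_j/\mu_j,\qquad \mu_{\min}=\min_j\mu_j,\qquad \bar s=\max_j s_j .$$

The state is $Y=(Y_i^{(j)})$, where $Y_i^{(j)}$ counts the type-$j$ flows on path $i\in R_j$. It determines the flow counts $X=(X^{(j)})$ and the link loads $Z_l$ by

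$$X^{(j)}=\sum_{i\in R_j}Y_i^{(j)},\qquad Z_l=\sum_{j,i:\ l\in i}s_jY_i^{(j)}. \tag{1}$$

We add a superscript $r$ when the scale needs to be shown.

Routing has no effect on the counts, which evolve as independent $M/M/\infty$ queues. Under every algorithm, therefore, the coordinates of $X^r(\infty)$ are independent Poisson variables with means $r\rho_j$.

### C. Problem Formulation

Fix $\alpha>0$. The network cost is

$$F(Y)=\sum_{l\in E}g(Z_l),\qquad g(z)=\frac{z^{1+\alpha}}{1+\alpha}. \tag{2}$$

The problem is to

$$\text{minimize } \mathbb E[F(Y^r(\infty))] \tag{3}$$

over algorithms that carry each flow on a single path. As in [1], a competing algorithm may reroute flows in progress.

Formulas (1) and (2) define a convex, continuously differentiable function $F$ on all nonnegative real vectors. Let

$$F^\star(X)=\min\Big\{F(y):\ y\ge0,\ \sum_{i\in R_j}y_i^{(j)}=X^{(j)}\ \text{for all } j\Big\} \tag{4}$$

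be the least cost of carrying the flows present when splitting is allowed. Every state satisfies $F(Y)\ge F^\star(X)$. Hence $\mathbb E[F^\star(X^r(\infty))]$ is a lower bound on the steady-state cost of every algorithm.

## III. Algorithm Description

Let $e_i^{(j)}$ be the unit vector that represents one type-$j$ flow on path $i$.

*Definition 1 (Path Marginal Cost):* The two forms of the marginal cost of a path $i\in R_j$ are as follows.

- *Integral form:*
$$\Delta_i^{(j)}(Y)=F(Y+e_i^{(j)})-F(Y)=\sum_{l\in i}\big[g(Z_l+s_j)-g(Z_l)\big]. \tag{5}$$
- *Differential form:*
$$w_i^{(j)}(Y)=\frac{\partial F(Y)}{\partial Y_i^{(j)}}=\sum_{l\in i}s_jZ_l^\alpha. \tag{6}$$

> **Algorithm 1** Myopic Flow Scheduling [1]
>
> Fix one of the forms (5) and (6). A type-$j$ flow that arrives in state $Y$ is sent along a path in $R_j$ of least marginal cost, and stays there until it departs.

Ties may be broken uniformly at random, as in [1], or by any other rule that depends only on $Y$ and $j$.

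Under Algorithm 1, $Y(t)$ is a Markov chain. It jumps exactly when $X(t)$ does, and it is zero exactly when $X(t)$ is. It is therefore nonexplosive, reaches zero from every state, and returns to zero in finite mean time. So it has a unique stationary distribution.

## IV. Performance Analysis via Steady-State Drift

Let $q(Y,Y')$, for $Y'\ne Y$, be the transition rates under Algorithm 1. The drift of the cost is

$$\mathcal AF(Y)=\sum_{Y'\ne Y}q(Y,Y')\big[F(Y')-F(Y)\big].$$

### A. Informal Description of the Argument

An arriving flow adds roughly the least marginal cost available to its type. A departing flow removes roughly the marginal cost of the path it occupies. Flows on expensive paths therefore push the cost down, and convexity shows that the push is at least proportional to $F(Y)-F^\star(X)$.

In steady state the mean drift is zero, so this push must be offset. Only two effects can offset it: the fluctuation of the counts about their means, and the linearization error in a single jump. Both are of smaller order than the cost.

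### B. Main Result and Asymptotic Optimality

Throughout, we write

$$\gamma=\min\{\alpha,1/2\},\qquad M=r+\sum_jX^{(j)} .$$

The two error terms in the next inequality are the two effects just described.

*Proposition 1 (Drift Inequality):* Under either form of Algorithm 1, for every $r\ge1$ and every state $Y$,

$$\mathcal AF(Y)\le-\mu_{\min}\big[F(Y)-F^\star(X)\big]+CM^\alpha\sum_j\big|X^{(j)}-r\rho_j\big|+CM^{1+\alpha-\gamma}. \tag{7}$$

Averaging (7) gives the main result.

*Theorem 1:* In the model of Section II, with any $\alpha>0$, let $Y^r(t)$ be the state under either form of Algorithm 1. Then, for all $r\ge1$,

$$\mathbb E[F(Y^r(\infty))]\le(1+Cr^{-\gamma})\,\mathbb E[F^\star(X^r(\infty))]. \tag{8}$$

Consequently, if $Y^r_{\rm opt}(t)$ is the state under any optimal algorithm for (3), then

$$\lim_{r\to\infty}\frac{\mathbb E[F(Y^r(\infty))]}{\mathbb E[F(Y^r_{\rm opt}(\infty))]}=1. \tag{9}$$

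Statement (9) is [1, Theorem 1]. We prove the proposition next and the theorem in Section V.

### C. Proof of Proposition 1

Fix $r\ge1$ and a state $Y$. We omit the argument $Y$ from (5) and (6), and put $\eta_j=\min_{i\in R_j}w_i^{(j)}$. The first lemma bounds the excess cost.

*Lemma 1 (Duality Gap):* We have

$$F(Y)-F^\star(X)\le\sum_{j,i}Y_i^{(j)}\big(w_i^{(j)}-\eta_j\big).$$

*Proof of Lemma 1:* Let $y$ attain the minimum in (4). By convexity, and then by $w_i^{(j)}\ge\eta_j$,

$$F(Y)-F(y)\le\sum_{j,i}w_i^{(j)}\big(Y_i^{(j)}-y_i^{(j)}\big)\le\sum_{j,i}w_i^{(j)}Y_i^{(j)}-\sum_j\eta_jX^{(j)}.$$

This is the claim, since $X^{(j)}=\sum_iY_i^{(j)}$. □

The second lemma linearizes one jump.

*Lemma 2 (One Jump):* Whenever $Y\pm e_i^{(j)}\ge0$,

$$\big|F(Y\pm e_i^{(j)})-F(Y)\mp w_i^{(j)}\big|\le\epsilon,\qquad\text{where }\epsilon=CM^{\alpha-\gamma}.$$

*Proof of Lemma 2:* For each $l\in i$, the mean value theorem gives $g(Z_l\pm s_j)-g(Z_l)=\pm s_j\xi^\alpha$, where $|\xi-Z_l|\le\bar s$ and $\xi,Z_l\in[0,\bar sM]$. If $\alpha\le1$, subadditivity of $z^\alpha$ gives $|\xi^\alpha-Z_l^\alpha|\le\bar s^\alpha$. If $\alpha>1$, bounding the derivative of $z^\alpha$ gives $|\xi^\alpha-Z_l^\alpha|\le\alpha\bar s^\alpha M^{\alpha-1}$. Both bounds are at most $CM^{\alpha-\gamma}$, because $M\ge1$ and $\gamma\le\min\{\alpha,1\}$. Multiply by $s_j$ and sum over $l\in i$. □

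*Proof of Proposition 1:* By Lemma 2, a type-$j$ arrival placed on a path that attains $\eta_j$ raises $F$ by at most $\eta_j+\epsilon$. The differential form chooses such a path. The integral form minimizes the increase in $F$, so it obeys the same bound. Again by Lemma 2, a type-$j$ departure from path $i$ lowers $F$ by at least $w_i^{(j)}-\epsilon$.

These events occur at rates $r\lambda_j$ and $\mu_jY_i^{(j)}$, respectively. Hence

$$
\begin{aligned}
\mathcal AF(Y)&\le\sum_jr\lambda_j(\eta_j+\epsilon)-\sum_{j,i}\mu_jY_i^{(j)}\big(w_i^{(j)}-\epsilon\big)\\
&=-\sum_{j,i}\mu_jY_i^{(j)}\big(w_i^{(j)}-\eta_j\big)+\sum_j\mu_j\eta_j\big(r\rho_j-X^{(j)}\big)+\epsilon\sum_j\big(r\lambda_j+\mu_jX^{(j)}\big).
\end{aligned}
$$

The three terms in the last line are bounded by the three terms of (7), in order. For the first, each $Y_i^{(j)}(w_i^{(j)}-\eta_j)$ is nonnegative, so we may replace $\mu_j$ by $\mu_{\min}$ and apply Lemma 1. For the second, $Z_l\le\bar sM$ gives $0\le\eta_j\le CM^\alpha$. For the third, the total jump rate $\sum_j(r\lambda_j+\mu_jX^{(j)})$ is at most $CM$. □

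## V. Proof of Theorem 1

Let $Y=Y^r(\infty)$, with law $\pi$, and let $X$ and $M$ be computed from $Y$. Then $M-r$ is Poisson with mean $r\sum_j\rho_j$. For a positive integer $p$, the $p$th moment of a Poisson variable is a polynomial of degree $p$ in its mean. Using Jensen's inequality for the other values of $p$, we get

$$\mathbb E[M^p]\le C_p\,r^p\qquad\text{for all }p>0,\ r\ge1. \tag{10}$$

We first check that $\mathbb E[\mathcal AF(Y)]=0$. Let $q(y)$ be the total jump rate out of state $y$. Multiply the balance equation $\sum_{y\ne y'}\pi(y)q(y,y')=\pi(y')q(y')$ by $F(y')$ and sum over $y'$. This gives

$$\sum_y\pi(y)\sum_{y'\ne y}q(y,y')F(y')=\sum_y\pi(y)q(y)F(y).$$

All terms are nonnegative, and the right side is at most $C\,\mathbb E[M^{2+\alpha}]<\infty$. We may therefore subtract the two sides, and their difference is $\mathbb E[\mathcal AF(Y)]$.

Now take expectations in (7). Each $X^{(j)}$ has mean and variance $r\rho_j$, so the Cauchy–Schwarz inequality and (10) give

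$$
\begin{aligned}
\mu_{\min}\,\mathbb E\big[F(Y)-F^\star(X)\big]&\le C\sum_j\sqrt{r\rho_j\,\mathbb E[M^{2\alpha}]}+C\,\mathbb E[M^{1+\alpha-\gamma}]\\
&\le Cr^{\alpha+1/2}+Cr^{1+\alpha-\gamma}\ \le\ Cr^{1+\alpha-\gamma}.
\end{aligned} \tag{11}
$$

It remains to bound the benchmark from below. Fix any type $j$. Every path has at least one link, so every vector feasible in (4) puts a load of at least $s_jX^{(j)}/|E|$ on some link. By Jensen's inequality,

$$\mathbb E[F^\star(X)]\ge\mathbb E\big[g\big(s_jX^{(j)}/|E|\big)\big]\ge g\big(s_j\rho_j/|E|\big)\,r^{1+\alpha}. \tag{12}$$

Dividing (11) by (12) proves (8).

Finally, the optimal cost is at least $\mathbb E[F^\star(X)]$ by Section II-C. It is at most $\mathbb E[F(Y)]$ because Algorithm 1 is admissible in (3). The ratio in (9) thus lies in $[1,\,1+Cr^{-\gamma}]$, and it tends to $1$. □

*Remark 1:* The comparison also covers competitors that have no steady state. Their state $Y'(t)$ satisfies $F(Y'(t))\ge F^\star(X^r(t))$ at all times. Fatou's lemma then gives $\liminf_{t\to\infty}\mathbb E[F(Y'(t))]\ge\mathbb E[F^\star(X^r(\infty))]$. This holds even if they split flows, reroute them, and know the future.

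## VI. Concluding Remarks

The asymptotic optimality of myopic routing follows from one inequality for the drift of the network cost. Convexity ties that drift to the excess cost itself, so there is no need to describe the optimal assignments or to follow trajectories toward them.

We have not reproved the transient fluid-limit statements of [1], which the theorem no longer needs. We do not claim that the exponent $\gamma$ is sharp. The argument also does not cover the randomized algorithms proposed in [1], since a random sample of paths may miss every path of nearly least marginal cost.
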